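# Conditional Kernel Quantile Discrepancies under Lipschitz Quantiles: The Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Kernel Quantile Discrepancy (CKQD) compares two conditional distributions through the quantiles of their projections in a reproducing kernel Hilbert space. Its estimation theory rests on the assumption that these quantiles are Lipschitz in a $d$-dimensional covariate. We ask how accurately the discrepancy can be estimated under that assumption. For every $p\ge1$ and $d\ge1$, we prove that the minimax error for $\mathrm{CKQD}_p^p$ is, up to constants,

$$n^{-1/2}+(n\log n)^{-1/d}+\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{p/(d+2)}.$$

For every $p>1$, this beats the rate $n^{-1/(d+2)}$ known for smoothing estimators by a power of $n$. Root-$n$ estimation is possible exactly when $d\le2$ and $p\ge1+d/2$. No densities are assumed, for either outcomes or covariates. A bandwidth-free nearest-neighbour estimator attains the optimal exponent, and two refinements attain the logarithms.

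## 1 Introduction

### 1.1 The Challenge of Estimating a Conditional Discrepancy

Measuring how far apart two conditional laws are is a basic task in the study of treatment effects and distribution shift. Anonymous (n.d.) introduced CKQD for this purpose, extending the kernel quantile discrepancy of Naslidnyk et al. (2025). That paper assumes that the conditional directional quantiles are Lipschitz in the covariate, uniformly over directions and quantile levels. It states the rate $n^{-2/(d+2)}$ for a Nadaraya–Watson estimator. Its appendix derives this as a mean squared error and calls it minimax optimal.

The assumption is unusual. It lets all of the conditional mass move a short distance when the covariate changes slightly, but lets none of it move far. We determine exactly what this restriction is worth.

### 1.2 Limitations of Existing Rates

In each direction, CKQD is a conditional optimal transport cost between scalar outcomes. For such costs, Lin et al. (2026a) obtain the error $n^{-1/(d+2)}$, up to a logarithm, when the conditional laws are Lipschitz in the Wasserstein distance $W_1$. Faster rates are known with smooth densities (Lin et al., 2026b) or with accurate nuisance estimates (Ji et al., 2023). Without covariates, powered sliced Wasserstein distances between bounded laws can be estimated at rate $n^{-1/2}$ (Nietert et al., 2022; Tran, 2026).

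None of these results exploits Lipschitz quantiles. A $W_1$ condition allows two fixed atoms with varying weights. The cost is then a multiple of the $L^1$ norm of a regression function for every $p$, and that functional is known to be hard to estimate (Lepski et al., 1999; Han et al., 2020). Lipschitz quantiles exclude this example.

### 1.3 Another Route: From Quantiles to Signs

We do not estimate the quantiles. A classical formula writes the cost as an integral of positive parts of differences of distribution functions, so the task is to find the signs of those differences. Lipschitz quantiles provide estimable upper and lower bounds on each difference at every scale. We show that the region where no scale settles the sign contributes little.

The estimators draw on several earlier ideas. Learning a dual variable on one fold and averaging it on another follows Ji et al. (2023). The local choice of scale is in the spirit of Lepski (1991) and Balsubramani et al. (2019). The refinements use trigonometric approximation (Lepski et al., 1999), square-root coordinates (Jiao et al., 2018), and the principle that $n$ observations can do the work of $n\log n$ (Valiant & Valiant, 2011; Hao & Orlitsky, 2020).

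### 1.4 Contributions

1. The minimax rate, including logarithms and boundary cases (Theorem 1).
2. A nearest-neighbour estimator with the optimal exponent (Theorem 2).
3. Refinements attaining the exact nonparametric rates (Theorem 3).
4. Matching lower bounds that cover the Gaussian, polynomial and linear kernels (Theorem 4).

**Table 1: Error in estimating $\mathrm{CKQD}_p^p$, with $p_d=1+\min(d/2,\,2/d)$.**

| Regime | Earlier rate | Minimax rate |
|---|---|---|
| $p\ge p_d$, $d\le2$ | $n^{-1/(d+2)}$ | $n^{-1/2}$ |
| $p\ge p_d$, $d\ge3$ | $n^{-1/(d+2)}$ | $(n\log n)^{-1/d}$ |
| $1\le p<p_d$ | $n^{-1/(d+2)}$ | $n^{-p/(d+2)}(\log n)^{p/(d+2)-1}$ |

## 2 Preliminaries

### 2.1 Global Notation

Covariates lie in $[0,1]^d$ with the sup norm. Dyadic cubes $C$ partition this set at each level, and $r_C$ denotes the side length. We write $t_\pm=\max(\pm t,0)$, $|I|$ for the length of an interval, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Throughout,

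$$q=\min(p-1,1),\qquad \beta=\min\Big(\frac12,\frac1d,\frac p{d+2}\Big),\qquad \ell=\log n,$$

and $n$ is large. Implicit constants depend only on $d$, $p$ and the constants in the assumptions.

### 2.2 Maximal Functions

For a finite measure $\pi$ on $\mathbb R$, let $\pi^*(t)=\sup_{I\ni t}\pi(I)/|I|$, the supremum being over intervals. The Hardy–Littlewood inequality gives $\mathrm{Leb}\{\pi^*>u\}\lesssim\pi(\mathbb R)/u$.

For a probability measure $\mu$ on $[0,1]^d$, let $M(x)=\sup_{C\ni x}r_C^d/\mu(C)\ge1$. The maximal cubes with $r_C^d>u\mu(C)$ are disjoint, so $\mu\{M>u\}\le1/u$.

Hence, for fixed $0\le\kappa<1$ and $\pi(\mathbb R)\le4$,

$$\int_{-1}^1(\pi^*)^\kappa\,dt\lesssim1,\qquad\int M^\kappa\,d\mu\lesssim1.\tag{1}$$

## 3 The Minimax Rate

### 3.1 Formal Definitions

Let $k_Y$ be a measurable kernel with $k_Y(y,y)\le1$ and a separable reproducing kernel Hilbert space. Let $\nu$ be a known probability measure on its unit sphere $\mathcal S$. Every $h\in\mathcal S$ takes values in $[-1,1]$.

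Let $P$ and $Q$ be laws of $(X,Y)$ with a common covariate marginal $\mu$. Write $F_{x,h}$ and $G_{x,h}$ for the distribution functions of $h(Y)$ given $X=x$ under $P$ and $Q$. The target is

$$\theta=\mathrm{CKQD}_p^p(P,Q)=\iint\!\!\int_0^1|F_{x,h}^{-1}(\alpha)-G_{x,h}^{-1}(\alpha)|^p\,d\alpha\,d\nu(h)\,d\mu(x).$$

We observe independent samples of size $n$ from $P$ and $Q$.

**Assumption 1.** *For all $h\in\mathcal S$ and $\alpha\in(0,1)$, the maps $x\mapsto F_{x,h}^{-1}(\alpha)$ and $x\mapsto G_{x,h}^{-1}(\alpha)$ are $L$-Lipschitz, where $L>0$ is known. The marginal $\mu$ is arbitrary and unknown.*

The lower bounds also need the kernel to be nondegenerate.

**Assumption 2.** *There are a curve $y$ in the outcome space, indexed by $[0,1]$, and constants $B,c_Y>0$ such that $h\circ y$ is $B$-Lipschitz for every $h\in\mathcal S$. Moreover, with positive $\nu$-probability,*

$$h(y(t'))-h(y(t))\ge c_Y(t'-t)\quad\text{for all }t<t'.\tag{2}$$

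This holds if $\nu$ has full support and the feature map is $C^1$ with nonzero derivative along some curve. Indeed, one can shorten the curve and take $h$ near the normalized derivative. In particular, it holds for the Gaussian, polynomial and linear kernels, suitably scaled, on a compact Euclidean set with nonempty interior.

### 3.2 Main Theoretical Guarantee

**Theorem 1.** *Let $p\ge1$ and $d\ge1$, and let Assumption 2 hold. With the supremum taken over all pairs satisfying Assumption 1,*

$$\inf_{\hat\theta}\sup_{P,Q}\|\hat\theta-\theta\|_2\asymp n^{-1/2}+(n\log n)^{-1/d}+\frac1{\log n}\Big(\frac{\log n}n\Big)^{p/(d+2)}.$$

*The same rate holds for $\mathbb E|\hat\theta-\theta|$. The upper bound does not require Assumption 2.*

*Proof.* In the first row of Table 1 we have $\beta=1/2$, so Theorem 2 gives the upper bound. Theorem 3 covers the other two rows. Theorem 4 gives the lower bound. □

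**Remark 1 (The rate $n^{-2/(d+2)}$).** As a mean squared error for CKQD, this rate is never optimal. As a uniform bound on the unsquared error, it can be attained only when $d=2$ and $p\ge2$.

## 4 Geometric Interpretation: Where the Sign Is Ambiguous

### 4.1 A Formula in Terms of Signs

For distribution functions $F,G$ of laws on $[-1,1]$, define

$$D(\sigma,\lambda)=F(\sigma-\lambda)-G(\sigma+\lambda),\qquad I^\rho(\sigma,\lambda)=[D(\sigma,\lambda+\rho),\,D(\sigma,\lambda-\rho)].$$

The function $D$ is nonincreasing in $\lambda\in\mathbb R$. On $[-1,1]\times[0,1]$, let $d\Omega=d\sigma\,\omega(d\lambda)$. Here $\omega(d\lambda)=2^{p-1}p(p-1)\lambda^{p-2}d\lambda$ for $p>1$, and $\omega$ is the unit mass at zero for $p=1$.

Fix $h$ and drop it from the notation. A subscript $x$ means that we use $F_x,G_x$. A subscript $C$ means that we use their $\mu$-averages over a cube of positive mass. Put $I_C=I_C^{Lr_C}$ and $m_C=|I_C|$.

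**Lemma 1.** *Let $T=\int(D_x)_+\,d\mu(x)$, and define $T'$ by exchanging $P$ and $Q$. Then $\theta=\iint(T+T')\,d\Omega\,d\nu$. Under Assumption 1,*

$$D_x\in I_C\subset I_x^{2Lr_C}\qquad\text{for all }x\in C.\tag{3}$$

*Proof.* The identity is classical (see Bobkov & Ledoux, 2019). The number $D_+$ is the measure of the set of levels $\alpha$ with $F^{-1}(\alpha)\le\sigma-\lambda$ and $G^{-1}(\alpha)>\sigma+\lambda$. A level with $z=G^{-1}(\alpha)-F^{-1}(\alpha)$ therefore contributes $\int(z-2\lambda)_+\,\omega(d\lambda)=z_+^p$.

Assumption 1 gives $F_x(s)\le F_{x'}(s+L|x-x'|)$, and likewise for $G$. Averaging over $C$ gives (3). □

By Minkowski's inequality and symmetry, it suffices to construct $\hat T$ and bound $\|\int(\hat T-T)\,d\Omega\|_2$ uniformly in $h$.

### 4.2 The Size of the Ambiguous Region

For an interval $I$ and a noise level $\delta>0$, put $g=\operatorname{dist}(0,I)$ and define

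$$e^*(I,\delta)=\frac{\min(|I|,\delta)}{(1+g/\delta)^2},\qquad e(I,\delta)=\min(|I|,\delta)\mathbf 1\{g=0\}+\frac{\delta\min(1,|I|/\delta)^2}{(1+g/\delta)^2}.$$

Both increase with $I$ under inclusion, and $e\le2e^*\le2|I|$. They will bound local biases.

**Lemma 2.** *For all $F,G$ as above and all $\rho,\delta>0$:*

*(a) $\int|I^\rho|\,d\Omega\lesssim\rho$.*

*(b) $\int e^*(I^\rho,\delta)\,d\Omega\lesssim V(\delta,\rho):=\min(\delta\rho^q,\rho\delta^q)$.*

*(c) Let $0<q<1$, $\rho_j=2^{-j}\rho$ and $\delta_j>0$, with $j$ ranging over any finite set of integers. Then*

$$\sum_j\int e(I^{\rho_j},\delta_j)\,d\Omega\lesssim\sum_j\rho_j^{1+q}+\max_j\rho_j\delta_j^q.$$

The proof is in Appendix A. Part (b) explains the three exponents. At scale $r$, the noise level is typically $(nr^d)^{-1/2}$. On $[n^{-1/d},1]$, the function $r\mapsto V((nr^d)^{-1/2},r)$ is largest at $1$, $n^{-1/(d+2)}$ or $n^{-1/d}$. Its values there are $n^{-1/2}$, $n^{-(1+q)/(d+2)}$ and $n^{-1/d}$.

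## 5 Estimation and Statistical Analysis

### 5.1 A Nearest-Neighbour Sign Estimator

Split each sample into halves, the first of size $n_1=\lfloor n/2\rfloor$. Fix $x$ and a power of two $k\le n_1$. Let $\hat F_k,\hat G_k$ be the empirical distribution functions of $h(Y)$ over the $k$ nearest neighbours of $x$ in the two first halves, with ties broken by index. Let $r_k$ be the largest distance from $x$ to these $2k$ points. Define

$$\hat l_k=\hat F_k(\sigma-\lambda-Lr_k)-\hat G_k(\sigma+\lambda+Lr_k),$$
$$\hat u_k=\hat F_k(\sigma-\lambda+Lr_k)-\hat G_k(\sigma+\lambda-Lr_k).$$

These estimate a lower and an upper bound for $D_x$. Choose the sign whose estimated worst-case loss is smaller:

$$\hat w(x)=\mathbf 1\Big\{\min_k\big[(\hat l_k)_-+k^{-1/2}\big]\le\min_k\big[(\hat u_k)_++k^{-1/2}\big]\Big\}.$$

With $\hat{\mathbb E}_P,\hat{\mathbb E}_Q$ denoting averages over the second halves, set

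$$\hat T=\hat{\mathbb E}_P\big[\hat w(X)\mathbf 1\{h(Y)\le\sigma-\lambda\}\big]-\hat{\mathbb E}_Q\big[\hat w(X)\mathbf 1\{h(Y)\le\sigma+\lambda\}\big].$$

Define $\hat T'$ symmetrically, and let $\hat\theta=\iint(\hat T+\hat T')\,d\Omega\,d\nu$.

### 5.2 Statistical Guarantees

**Theorem 2.** *Under Assumption 1, this estimator satisfies $\|\hat\theta-\theta\|_2\lesssim n^{-\beta}$.*

*Proof sketch (full proof in Appendix B).* At distance $\rho$ from the sign change of $D_x(\sigma,\cdot)$, a wrong sign is exponentially unlikely once $|D_x|$ exceeds the noise at scale $\rho$. By monotonicity, the remaining values of $\lambda$ form an interval. No sum over scales is needed, so no logarithm is lost. □

**Theorem 3.** *Under Assumption 1, there are estimators with the following guarantees.*

*(a) If $d\ge3$ and $p\ge p_d$, then $\|\hat\theta-\theta\|_2\lesssim(n\log n)^{-1/d}$.*

*(b) If $p<p_d$, then $\|\hat\theta-\theta\|_2\lesssim(\log n/n)^{p/(d+2)}/\log n$.*

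*Proof sketch (full proofs in Appendices C and D).* For (a), we write $T$ as a sum of gains from splitting dyadic cubes. Each gain is estimated with the bias one would have from $n\log n$ observations. For (b), a pilot sample finds the cubes on which the sign is ambiguous. There we expand the positive part in a Fourier series, and estimate each exponential as a product over scales. □

## 6 Lower Bounds: Three Hard Scenarios

**Theorem 4.** *Under Assumption 2, for all $p$ and $d$, each of the three terms in Theorem 1 is, up to a constant, a lower bound for $\inf_{\hat\theta}\sup_{P,Q}\mathbb E|\hat\theta-\theta|$.*

*Proof sketch (full proof in Appendix E).* We use one scenario for each term.

**Scenario 1: One unknown weight.** The discrepancy is proportional to a Bernoulli parameter.

**Scenario 2: A split atom.** One law has two distant atoms and the other has two close atoms. The cost has a kink in the weights of the close atoms, however large $p$ is.

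**Scenario 3: A tilted lattice.** Both laws live on a fine lattice. The tilt is so slight that mass moves only between neighbours, and the cost is exactly proportional to its absolute value. □

## 7 Discussion and Limitations

**Discussion.** With one or two covariates, the quadratic CKQD can be estimated at the rate available without covariates. This holds even when the conditional laws have moving atoms and gaps. In higher dimensions, increasing $p$ helps until $p=1+2/d$, after which Scenario 2 determines the rate.

**Limitations.**

- The rates concern $\mathrm{CKQD}_p^p$ rather than its $p$-th root.
- The estimators use $L$ and the equality of the covariate marginals.
- They integrate exactly over $\nu$. Sampling $S$ directions, with estimates clipped to $[0,2^p]$, adds $O(S^{-1/2})$ to the error.
- The constructions in Theorem 3 are theoretical, and we report no experiments.
- The lower bounds use atomic outcomes and covariate laws with gaps. Smaller models may admit faster rates.

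## 8 Conclusion and Future Work

Lipschitz quantiles lead to three regimes for estimating CKQD, and we have found the exact rate in each. Natural next questions are adaptation to $L$, unequal covariate marginals, and limit distributions in the root-$n$ regime.

## References

Anonymous. Conditional kernel quantile embeddings: A nonparametric framework for conditional two-sample testing. Manuscript under review, n.d.

A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261, 2019.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

Y. Han, J. Jiao, and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177, 2020.

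Y. Hao and A. Orlitsky. Data amplification: Instance-optimal property estimation. *ICML*, 2020.

W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1991.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

S. Lin, Z. Gao, J. Blanchet, and P. Glynn. Causal partial identification via conditional optimal transport. *AISTATS*, 2026a.

S. Lin, Z. Gao, J. Blanchet, and P. Glynn. Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681, 2026b.

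M. Naslidnyk, S. L. Chau, F.-X. Briol, and K. Muandet. Kernel quantile embeddings and associated probability metrics. *ICML*, 2025.

S. Nietert, Z. Goldfeld, R. Sadhu, and K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*, 2022.

B. T. Tran. Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740, 2026.

G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

## A Proof of Lemma 2 (The Ambiguous Region)

Part (a) follows from $\int_{\mathbb R}|I^\rho(\sigma,\lambda)|\,d\sigma=4\rho$.

**Step 1: The bound $\delta\rho^q$.** Any interval $I$ contains a subinterval of length $\min(|I|,\delta)$ on which $|v|\le\operatorname{dist}(0,I)+\delta$. Thus

$$e^*(I,\delta)\lesssim\int_I(1+|v|/\delta)^{-2}\,dv.$$

Fix $\sigma$. By monotonicity, the set of $\lambda$ for which a given $v$ is interior to $I^\rho(\sigma,\lambda)$ has diameter at most $2\rho$. Hence $\int e^*\,d\lambda\lesssim\rho\delta$.

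Now $e^*\le\delta$ and $\omega([0,\rho])\lesssim\rho^q$, while the density of $\omega$ beyond $\rho$ is $O(\rho^{q-1})$. This gives $\int e^*\,d\Omega\lesssim\delta\rho^q$. Together with (a), it proves (b) unless $0<q<1$ and $\delta>\rho$.

**Step 2: Passing to quantile levels.** Let $0<q<1$. In the variables $s=\sigma-\lambda$ and $t=\sigma+\lambda$, we have $d\Omega\lesssim|t-s|^{q-1}ds\,dt$ on $[-2,2]^2$. Put

$$A(s)=[F(s-\rho),F(s+\rho)],\qquad A'(t)=[G(t-\rho),G(t+\rho)].$$

Then $|I^\rho|=|A|+|A'|$ and $\operatorname{dist}(0,I^\rho)=\operatorname{dist}(A,A')$. Up to a constant, each of $e,e^*$ is at most the sum of two terms, in which $|I^\rho|$ is replaced by $|A|$ and by $|A'|$. We treat the first term. The second is symmetric.

Let $\pi$ be the image under $G$ of Lebesgue measure on $[-2,2]$. Fix $s$ with $|A(s)|>0$, a level $\alpha\in A(s)$, and $v\ge0$. Suppose $t_1<t_2$ both satisfy $\operatorname{dist}(A,A'(t_i))\le v$. Then $G$ maps $[t_1+\rho,t_2-\rho]$ into $A+[-v,v]$, so

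$$t_2-t_1\le2\rho+(|A|+2v)\pi^*(\alpha).$$

The integral of $|t-s|^{q-1}$ over all such $t$ is therefore $O\big(\rho^q+(|A|+v)^q\pi^*(\alpha)^q\big)$.

Use $v=0$ for the indicator term and $v=2^i\delta$, $i\ge0$, for the decaying terms. The $t$-integral of the term under study is then at most a constant times

$$|A|\big[\rho^q+\delta^q\varphi(|A|/\delta)\,\pi^*(\alpha)^q\big].$$

Here $\varphi=1$ for $e^*$, and $\varphi(z)=\min(z^q,z^{q-1})$ for $e$.

Average over $\alpha\in A(s)$ and integrate in $s$. If $\alpha$ is interior to $A(s)$, then $|s-F^{-1}(\alpha)|\le\rho$. We obtain the bound

$$\rho^{1+q}+\rho\delta^q\int_0^1\pi^*(\alpha)^q\int_{-1}^1\varphi\Big(\frac{|A(F^{-1}(\alpha)+\rho w)|}\delta\Big)\,dw\,d\alpha.\tag{4}$$

By (1), this completes (b).

**Step 3: Summing over scales.** Fix $\alpha$ and $w$ in (4). The lengths

$$a_j=F\big(F^{-1}(\alpha)+\rho_j(w+1)\big)-F\big(F^{-1}(\alpha)+\rho_j(w-1)\big)$$

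are nonincreasing in $j$. Indices with $a_j=0$ contribute nothing to the integral. Group the others by the integer $i$ for which $a_j/\delta_j\in[2^i,2^{i+1})$.

If $j<j'$ belong to one group, then $\delta_{j'}\le2\delta_j$. The sum of $\rho_j\delta_j^q$ over a group is thus at most $4\max_j\rho_j\delta_j^q$. Since $\sum_{i\in\mathbb Z}\varphi(2^i)<\infty$, part (c) follows from (4) and (1). □

## B Proof of Theorem 2 (The Sign Estimator)

Given the first halves, $\hat T$ has variance $O(1/n)$ and bias $-\int|D_x|\mathbf 1_{W_x}\,d\mu$, where $W_x$ is the event $\hat w(x)\ne\mathbf 1\{D_x>0\}$. By Minkowski's inequality and (1), it suffices to show that

$$\Big\|\int|D_x|\mathbf 1_{W_x}\,d\Omega\Big\|_2\lesssim(M(x)/n)^\beta.\tag{5}$$

Fix $x$ with $M=M(x)<\infty$, and write $D=D_x$.

**Step 1: Neighbour radii.** Put $N=\min(n_1,\min_kk/r_k^d)$, so that $r_k\le(k/N)^{1/d}$. Let $u\ge2$. If $uMk/n_1<1$, consider the smallest dyadic cube containing $x$ whose volume is at least $uMk/n_1$. Its mass is at least $uk/n_1$, so Chernoff's bound gives

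$$\mathbb P(r_k^d>2^duMk/n_1)\le2e^{-uk/8}.$$

This is trivial when $uMk/n_1\ge1$. Summing over $k$ and integrating the tail gives $\|N^{-\beta}\|_2\lesssim(M/n)^\beta$. From now on, we condition on the first-half covariates.

**Step 2: Probability of a wrong sign.** For each $\sigma$, let $\lambda_0=\sup\{\lambda:D(\sigma,\lambda)>0\}\in[-2,2]$, and put $\rho=|\lambda-\lambda_0|\le3$. We claim that

$$\mathbb P(W_x)\lesssim\exp\big(-c|D|(N\rho^d)^{1/2}\big).\tag{6}$$

We may assume that $|D|(N\rho^d)^{1/2}$ exceeds a large constant. There is then a power of two $k_*\le n_1$ with $k_*\asymp N\rho^d$, $2Lr_{k_*}<\rho$ and $k_*^{-1/2}\le|D|/16$.

Suppose $D>0$, the other case being symmetric. As in Lemma 1,

$$\mathbb E\hat l_{k_*}\ge D(\sigma,\lambda+2Lr_{k_*})\ge0,\qquad\mathbb E\hat u_k\ge D\quad\text{for all }k.$$

Put $v=(Dk_*^{-1/2})^{1/2}$, so that $k_*^{-1/2}\le v\le D/4$. On $W_x$, either $\hat l_{k_*}<-v$, or some $k$ satisfies $(\hat u_k)_++k^{-1/2}\le2v$. In the latter case, $k\ge1/(4v^2)$ and $\hat u_k\le D/2$. Hoeffding's inequality gives

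$$\mathbb P(W_x)\le e^{-ck_*v^2}+\sum_{\text{dyadic }k\ge1/(4v^2)}e^{-ckD^2}\lesssim e^{-c'D\sqrt{k_*}}.$$

This proves (6).

**Step 3: Integration.** We show that, for every $N'>0$,

$$\int|D|\,\mathbf 1\{D^2\rho^d\le1/N'\}\,d\Omega\lesssim(N')^{-\beta}.\tag{7}$$

The curve $\lambda=\lambda_0$ contributes nothing. It is null for $p>1$. For $p=1$, $\lambda_0=0$ forces $D(\sigma,0)=0$ unless $\sigma$ is an atom of $\pi=dF_x+dG_x$.

Fix $\sigma$ and one side of $\lambda_0$. On that side, $|D|$ is nondecreasing in $\rho$. Take a point satisfying the constraint in (7), at distance $\rho$ from $\lambda_0$ and with $v=|D|>0$. Put $R=\rho+|\lambda_0|$. The $\omega$-integral of $|D|$ from $\lambda_0$ to that point is at most

$$v\,\omega([\lambda_0-\rho,\lambda_0+\rho])\lesssim v\rho R^{q-1},$$

as one sees by treating $|\lambda_0|\ge2\rho$ and $|\lambda_0|<2\rho$ separately. Moreover,

$$v\le D(\sigma,-2R)-D(\sigma,2R)\le4R\pi^*(\sigma).$$

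Let $\kappa=\min(1-q,1-2\beta)\in[0,1)$. Then $1-\kappa\ge2\beta$. Also $q+\kappa\ge d\beta$, because $\beta\le1/d$ and $\beta\le(1+q)/(d+2)$. Using $R\ge\rho$ and $R\ge v/(4\pi^*(\sigma))$, we get

$$v\rho R^{q-1}\lesssim\pi^*(\sigma)^\kappa v^{1-\kappa}\rho^{q+\kappa}\lesssim\pi^*(\sigma)^\kappa(v^2\rho^d)^\beta\le\pi^*(\sigma)^\kappa(N')^{-\beta}.$$

Take the supremum over such points and integrate in $\sigma$ using (1). This proves (7).

Finally, apply (7) with $N'=N/i^2$. By Minkowski's inequality and (6), the conditional $L^2$ norm in (5) is $O\big(\sum_{i\ge1}e^{-ci}(N/i^2)^{-\beta}\big)=O(N^{-\beta})$. Step 1 now gives (5). □

## C Proof of Theorem 3(a)

Here and in Appendix D, we use independent Poisson samples from $P$ and $Q$ with total intensity $O(n)$. After rescaling $n$ by a constant, they can be generated from the data outside an event of probability $e^{-cn}$. Clipping $\hat T$ to $[0,1]$ makes that event negligible and never increases $|\hat T-T|$. We bound $\int\|\hat T-T\|_2\,d\Omega$.

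### C.1 Imitating a Larger Sample

**Lemma 3.** *Fix an integer $K$. Let $Z_j\sim\mathrm{Poisson}(na_j)$, $1\le j\le K$, be independent. Let $\Gamma:[0,\infty)^K\to\mathbb R$ be bounded and measurable, and let $N\ge n$. Put*

$$a(\xi)_j=\big(\sqrt{a_j}+\xi_j/\sqrt N\big)^2,\qquad \operatorname{osc}(a)=\int_{\mathbb R^K}\frac{|\Gamma(a(\xi))-\Gamma(a)|}{(1+|\xi|)^{K+10}}\,d\xi.$$

*There is a statistic $\hat\Gamma(Z)$ such that, for all $a$,*

$$|\mathbb E\hat\Gamma-\Gamma(a)|\lesssim\operatorname{osc}(a),\qquad\|\hat\Gamma-\Gamma(a)\|_2\lesssim e^{O(N/n)}\operatorname{osc}(a).$$

*The constants depend only on $K$.*

*Proof.* Let $\chi$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. It extends to an entire function with $|\chi(z)|\lesssim(1+|z|)^{-K-10}e^{|\operatorname{Im}z|}$, and $\int\chi(z-v)\,dv=1$ for every complex $z$. The function

$$z\mapsto\int_{\mathbb R^K}\Gamma(v_1^2,\dots,v_K^2)\prod_j\sqrt N\,\chi\big(\sqrt N(z_j-v_j)\big)\,dv$$

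is entire and even in each variable. It therefore equals $\Phi(z_1^2,\dots,z_K^2)$ for an entire function $\Phi$. By Cauchy's estimates, the absolute Taylor series of $\Phi$ grows at most exponentially.

Define $\hat\Gamma$ by replacing each power $a_j^m$ in the Taylor series of $\Phi(a)$ by $Z_j(Z_j-1)\cdots(Z_j-m+1)/n^m$. This is a finite sum for each $Z$.

Let $W_j=a_j+\sqrt{a_j/n}\,\zeta_j$, where the $\zeta_j$ are independent standard complex Gaussians. The classical Segal–Bargmann isometry for the Poisson law gives

$$\mathbb E\hat\Gamma=\Phi(a),\qquad\mathbb E|\hat\Gamma-\Gamma(a)|^2=\mathbb E|\Phi(W)-\Gamma(a)|^2.$$

For polynomials, this follows by comparing coefficients in

$$\mathbb E\big[(1+s/n)^{Z_j}(1+t/n)^{Z_j}\big]=e^{a_j(s+t+st/n)}=\mathbb Ee^{sW_j+t\overline{W_j}}.$$

It extends to $\Phi$ because the Taylor polynomials converge in Gaussian $L^2$, by dominated convergence.

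The principal square root satisfies $|\sqrt{W_j}-\sqrt{a_j}|\le|\zeta_j|/\sqrt n$, since $|\sqrt{W_j}+\sqrt{a_j}|\ge\sqrt{a_j}$. Substitute $v=\sqrt a+\xi/\sqrt N$ in the integral and use the bound on $\chi$. This gives

$$|\Phi(W)-\Gamma(a)|\lesssim\operatorname{osc}(a)\exp\Big(2\sqrt{N/n}\sum_j|\zeta_j|\Big).$$

Setting $\zeta=0$ proves the first claim, and taking Gaussian moments proves the second. □

### C.2 The Estimator and Its Error

The measure $\Omega$ for $p\ge1+2/d$ is dominated by a multiple of the one for $p=1+2/d$. We may therefore assume $q=2/d<1$. Let $N=\varepsilon n\ell$ for a small constant $\varepsilon$, and let $J$ be the least integer with $2^{-J}\le N^{-1/d}$.

**Step 1: Telescoping.** Fix $(\sigma,\lambda)$. For a cube $C$, put $v_C=\int_CD_x\,d\mu$, $[l,u]=\mu(C)I_C$ and $w=u-l$. With sums taken over the children of $C$, the gain from splitting it is

$$\Delta_C=\sum(v_{C'})_+-\Big(\sum v_{C'}\Big)_+=\min\Big(\sum(v_{C'})_+,\sum(v_{C'})_-\Big).$$

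By (3), $\Delta_C\le\min(u_+,l_-)$.

The sum of $(v_{[0,1]^d})_+$ and all gains at levels $0,\dots,J-1$ differs from $T$ by at most $\sum_{r_C=2^{-J}}\mu(C)m_C$. By Lemma 2(a), this difference has $\Omega$-integral $O(N^{-1/d})$. We estimate the root term by its empirical version, with error $O(n^{-1/2})$.

**Step 2: One gain.** Each of $v_{C'},l,u$ is a $P$-probability minus a $Q$-probability, and each of these probabilities is at most $\mu(C)$. Let $a$ list them together with $\mu(C)$. As functions of $a$, define

$$\tau=\sqrt{\mu(C)/N}+1/N,\qquad\Gamma=\frac{\min(\Delta_C,u_+,l_-)}{(|u-l|+\tau)^2}.$$

The numerator is at most $|u-l|$ at every argument, so $\Gamma$ is bounded.

Let primes denote values at $a(\xi)$, and put $R=1+|\xi|$ and $S=|u-l|+\tau$. Both the numerator and $S$ change by $O(R^2\tau)$. Also $\tau\le R\tau'$, so $S\lesssim R^3S'$. It follows that $|\Gamma'-\Gamma|\lesssim R^5\tau/S^2$.

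Let $g=\operatorname{dist}(0,[l,u])$. Both $\Gamma$ and $\Gamma'$ vanish unless $g\lesssim R^2\tau$. Therefore

$$\operatorname{osc}(a)\lesssim\frac{\tau}{(w+\tau)^2(1+g/\tau)^2}.$$

Construct $\hat\Gamma$ by Lemma 3, using a separate Poisson sample for each coordinate. The same samples serve all cubes. The number $w$ is a $P$-probability plus a $Q$-probability, so further samples give an independent count $Z\sim\mathrm{Poisson}(nw)$. Set

$$\hat\Delta_C=n^{-2}Z(Z-1)\,\hat\Gamma.$$

On cubes of zero mass, both $\hat\Delta_C$ and $\Delta_C$ vanish.

The first factor has mean $w^2$ and variance $4w^3/n+2w^2/n^2$. At the true parameter, $\Gamma=\Delta_C/(w+\tau)^2$, so

$$|w^2\Gamma-\Delta_C|\le2\min(w,\tau)\mathbf 1\{g=0\}.$$

With $\delta_C=\tau/\mu(C)$, Lemma 3 now gives

$$|\mathbb E\hat\Delta_C-\Delta_C|\lesssim\mu(C)\,e(I_C,\delta_C).\tag{8}$$

It also gives

$$\operatorname{Var}\hat\Delta_C\lesssim e^{O(N/n)}\frac{w^2(w+1/n)^2\tau^2}{(w+\tau)^4}+\frac wn+\frac1{n^2}\lesssim n^{O(\varepsilon)}\Big(\frac{\mu(C)}n+\frac1{n^2}\Big).$$

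Let $\hat T$ be the root estimate plus the sum of all the $\hat\Delta_C$. Each level has at most $N$ cubes, and their estimates are independent. The standard deviation of $\hat T$ is thus $O(Jn^{O(\varepsilon)-1/2})$. Since $d\ge3$, this is $o(N^{-1/d})$ for small $\varepsilon$.

**Step 3: Summing the biases.** Put $r_*=N^{-1/(d+2)}$, so that $r_*^{1+q}=N^{-1/d}$. By (8), Lemma 2(b) and Cauchy–Schwarz, a level of side $r\ge r_*$ contributes at most a constant times

$$r^q\sum_{r_C=r}\mu(C)\delta_C\lesssim r^{q-d/2}N^{-1/2}.$$

These terms sum to $O(N^{-1/d})$ because $q<d/2$.

For the finer levels, (3) bounds the right side of (8) by $\int_Ce(I_x^{2Lr_C},\delta_C)\,d\mu(x)$. Fix $x$ and consider the cubes containing it.

- If $N\mu(C)<1$, then $r_C\le(M(x)/N)^{1/d}$. By Lemma 2(a), these cubes contribute $O((M(x)/N)^{1/d})$ in total.
- Otherwise $\delta_C\le2(N\mu(C))^{-1/2}$, so $r_C\delta_C^q\lesssim(M(x)/N)^{1/d}$. By Lemma 2(c), these cubes contribute $O\big(r_*^{1+q}+(M(x)/N)^{1/d}\big)$ in total.

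Integrating in $x$ and using (1) completes the proof. □

## D Proof of Theorem 3(b)

Here $q=p-1<\min(d/2,2/d)$, so $p/(d+2)<\min(1/2,1/d)$. Put

$$\gamma=(\ell/n)^{1/(d+2)},\qquad\eta_C=\big(\ell/(n\mu(C))\big)^{1/2}.$$

Fix $\varepsilon>0$ with $(1-\varepsilon)/d>p/(d+2)$. Fix $\kappa\in(0,1-q]$ with $q+\kappa<(1-\kappa)d/2$, and let $J=\lceil\kappa^{-1}\log_2\ell\rceil$. We first work at a fixed $(\sigma,\lambda)$.

**Step 1: The pilot.** From a pilot sample, compute empirical versions $\hat\mu(C)$, $\hat\eta_C$ and $\hat D_C$. Let $\hat m_C$ be a large constant times the sum of $\hat\eta_C^2$ and the empirical version of $m_C$.

By Bernstein's inequality and a union bound, the following statements hold with probability at least $1-n^{-2}$, for all cubes of side at least $n^{-2}$. First, $|\hat\mu(C)-\mu(C)|\lesssim\sqrt{\mu(C)\ell/n}+\ell/n$. Second, if $\hat\mu(C)\ge n^{\varepsilon/2-1}$, then $\eta_C\le n^{-\varepsilon/5}$ and, for a known constant $K$,

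$$|\hat\mu(C)/\mu(C)-1|\lesssim\eta_C,\qquad|\hat D_C-D_C|\le K\hat\eta_C,\qquad m_C\le\hat m_C\lesssim m_C+\eta_C^2.\tag{9}$$

The complementary event costs $O(1/n)$ after clipping. Condition on a pilot for which these statements hold.

**Step 2: The partition.** Call a cube *small* if $\hat\mu(C)<n^{\varepsilon-1}$ or $r_C\le1/n$. Starting from the root, subdivide until a cube is small or satisfies $\hat m_C\le\hat\eta_C$. By (9), the parent $C^+$ of a terminal cube satisfies $m_{C^+}\gtrsim\eta_{C^+}$. Let $\hat v_C$ be the unbiased empirical estimate of $\int_CD_x\,d\mu$ from a fresh Poisson sample.

On a small terminal cube, use $\hat v_C\mathbf 1\{\hat D_{C^+}>0\}$. A wrong sign at $x$ implies $|D_x|\le|D_x-\hat D_{C^+}|\lesssim m_{C^+}$, so the bias is $O(\mu(C)m_{C^+})$.

Sum this bound over all cubes down to the last possible level that have $\mu(C)\le2n^{\varepsilon-1}$, and over all cubes at that level. There are $O(\ell)$ levels, and $r\min(1,r^{-d}n^{\varepsilon-1})\le n^{-(1-\varepsilon)/d}$. By Lemma 2(a), the $\Omega$-integral of the sum is $O(\ell n^{-(1-\varepsilon)/d})=o(\gamma^p/\ell)$.

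On any other terminal cube with $|\hat D_C|>(K+1)\hat\eta_C$, every $D_x$ has the sign of $\hat D_C$. There we use $\hat v_C\mathbf 1\{\hat D_C>0\}$, which is unbiased.

Call the remaining terminal cubes *ambiguous*. On them, $m_C\le\hat\eta_C$ and $\sup_{x\in C}|D_x|\lesssim\eta_C$.

**Step 3: An ambiguous cube.** Write $\eta=\hat\eta_C$, and call the descendants $J$ levels below $C$ its *leaves*. Assign zero to every leaf whose pilot mass is below $2^{-Jd}\hat\mu(C)/\ell$. These leaves have total mass $O(\mu(C)/\ell)$, so they cost $O(\mu(C)\eta/\ell)$.

For any other leaf, let $C=C_0\supset\dots\supset C_J$ be the chain of cubes leading to it. Each $C_j$ satisfies (9), and $\eta_{C_j}\le\eta\ell^{O(1)}$. Define

$$t_j=\frac{\mu(C_j)D_{C_j}}{\hat\mu(C_j)},\qquad s_0=t_0,\qquad s_j=t_j-t_{j-1}.$$

Then $|t_j|\le K'\eta$ for a known constant $K'\ge1$. Both $|t_j-D_{C_j}|$ and $\eta_{C_j}^2$ are at most $\eta^2\ell^{O(1)}=o(2^{-J}\eta)$. Thus (3) gives $|s_j|\le b_j$, where $b_0=K'\eta$ and, for $j\ge1$,

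$$b_j=\min(\hat m_{C_{j-1}},\eta)+2^{-j}\eta\lesssim\min(m_{C_{j-1}},\eta)+2^{-j}\eta.\tag{10}$$

For a small constant $c_0>0$, put

$$A_j=2^j\Big(\frac{\hat\mu(C)}{\hat\mu(C_j)}\Big)^{1/2},\qquad E=\sum_{j=0}^Jb_j(1+\log A_j),\qquad U=c_0\ell/E.$$

Regard $P+Q$ as a measure on two disjoint copies of the sample space. Then $s_j=\int\phi_j\,d(P+Q)$ for a known function $\phi_j$ supported on $\{X\in C\}$, with $\int\phi_j^2\,d(P+Q)\lesssim1/\hat\mu(C_j)$.

For each $j$, take an independent Poisson sample of intensity $n_j(P+Q)$, where $n_j=2^{-j}n$. Form the product $\Pi_j(z)=\prod(1+z\phi_j/n_j)$ over its points. The Poisson generating functional gives

$$\mathbb E\Pi_j(z)=e^{zs_j},\qquad\mathbb E|\Pi_j(z)|^2=\exp\Big(2s_j\operatorname{Re}z+\frac{|z|^2}{n_j}\int\phi_j^2\,d(P+Q)\Big).$$

Let $\tilde\Pi_j$ be the polynomial $\Pi_j$ truncated at degree $k_j=\lceil e^2Ub_j+\sqrt\ell\,\rceil$. For real $|\xi|\le U$, Taylor's theorem gives

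$$|\mathbb E\tilde\Pi_j(i\xi)-e^{i\xi s_j}|\le e^{-\sqrt\ell}.$$

Cauchy's formula on the circle $|z|=U/A_j$ gives

$$\|\tilde\Pi_j(i\xi)\|_2\le(k_j+1)A_j^{k_j}\exp\big(Ub_j+O(2^{-j}U^2\eta^2/\ell)\big).$$

We have $U\eta\le UE=c_0\ell$, while $J$ and all $\log A_j$ are $O(\log\ell)$. By independence, $\|\prod_j\tilde\Pi_j(i\xi)\|_2\le n^{O(c_0)}$.

Extend $t_+$ from $[-K'\eta,K'\eta]$ to a continuous piecewise linear function of period $4K'\eta$, by letting it return linearly to zero at $2K'\eta$. Its Fourier series $\sum_\xi c_\xi e^{i\xi t}$ satisfies $\sum|c_\xi|\lesssim\eta$ and $\sum_{|\xi|>U}|c_\xi|\lesssim1/U$. Assign to the leaf the estimate

$$\hat\mu(C_J)\operatorname{Re}\sum_{|\xi|\le U}c_\xi\prod_{j=0}^J\tilde\Pi_j(i\xi).$$

Note that $\sum_js_j=t_J$ and $\hat\mu(C_J)(t_J)_+=\mu(C_J)(D_{C_J})_+$. The bias for $\int_{C_J}(D_x)_+\,d\mu$ is therefore at most a constant times

$$\mu(C_J)\big[E/\ell+\min(m_{C_J},\eta)\big].\tag{11}$$

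The sum of the leaf estimates has $L^2$ norm $O(\mu(C)\eta n^{O(c_0)})$.

Let $\hat T$ be the sum of the estimates over all terminal cubes. They are independent, and $\mu(C)^2\eta_C^2=\mu(C)\ell/n$. The standard deviation of $\hat T$ is thus $O(n^{O(c_0)-1/2})$, which is $o(\gamma^p/\ell)$ for small $c_0$.

**Step 4: Summing the biases.** A cube $C$ of side $r$ can be ambiguous only when $(\sigma,\lambda)$ lies in a deterministic set $S_C$. This set is defined by $\sup_C|D_x|\lesssim\eta_C$ and, unless $C$ is the root, $m_{C^+}\gtrsim\eta_{C^+}$, with the constants from Step 2.

On $S_C$ we have $e^*(I_{C^+},\eta_C)\gtrsim\eta_{C^+}$. Lemma 2(b) therefore gives $\Omega(S_C)\lesssim V(\eta_C,r)/\eta_{C^+}$. Since $V(\delta,r)/\delta$ is nonincreasing in $\delta$,

$$\mu(C)\eta_C\,\Omega(S_C)\lesssim\mu(C^+)V(\eta_{C^+},r).$$

For the root, this last bound holds directly with $C^+=C$.

For a descendant $C_j$ at depth $j$, Lemma 2(b) also gives

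$$\int_{S_C}\min(m_{C_j},\eta_C)\,d\Omega\lesssim V(\eta_C,2^{-j}r).$$

Finally, $\log A_j\lesssim1+j+\log(\mu(C)/\mu(C_j))$. This majorant does not depend on $(\sigma,\lambda)$, and by Jensen's inequality its $\mu$-average over $C$ is $O(1+j)$.

Combine these facts with (10) and (11). The bias from $C$ has a deterministic majorant whose $\Omega$-integral is at most a constant times

$$\frac{\mu(C^+)V(\eta_{C^+},r)}\ell+\frac{\mu(C)}\ell\sum_{j\ge0}(1+j)V(\eta_C,2^{-j}r)+\mu(C)V(\eta_C,2^{-J}r).\tag{12}$$

The function $V$ is increasing and concave in its first argument, and $\sum_{r_C=r}\mu(C)\eta_C\le\gamma(\gamma/r)^{d/2}$. Also $V(\delta,\rho)\le\min(\delta^{1-\kappa}\rho^{q+\kappa},\rho\delta^q)$. Hence

$$\sum_{r_C=r}\mu(C)V(\eta_C,2^{-j}r)\le2^{-j\kappa}\gamma^p\min\big\{(r/\gamma)^{q+\kappa-(1-\kappa)d/2},\ (r/\gamma)^{1-qd/2}\big\}.$$

The first exponent is negative and the second is positive, so the sum over dyadic $r$ is $O(2^{-j\kappa}\gamma^p)$. Since $2^{-J\kappa}\le1/\ell$, the sum of (12) over all cubes is $O(\gamma^p/\ell)$. □

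## E Proof of Theorem 4 (The Lower Bounds)

**Scenario 1.** Let $Y=y(0)$ under $Q$. Under $P$, let $Y=y(1)$ with probability $w$ and $Y=y(0)$ otherwise, independently of $X$. Then $\theta$ is a fixed positive multiple of $w$. The two-point bound for a Bernoulli parameter gives $n^{-1/2}$.

**Gluing.** The other two scenarios divide $[0,1]^d$ into cells of side $\gamma$, where $1/\gamma$ is an integer. Let

$$\psi(x)=\min\{1,\,4\operatorname{dist}(x,\text{cell boundaries})/\gamma\},\qquad\zeta=L\gamma/(4B).$$

For each cell $i$, take random variables $(Z^0,Z^i)$ in $[0,1]$ with $|Z^i-Z^0|\le\zeta$, where the law of $Z^0$ does not depend on $i$. For $x$ in cell $i$, let $P(\cdot\mid x)$ be the law of $y\big((1-\psi(x))Z^0+\psi(x)Z^i\big)$.

Within a cell, this coupling changes every $h(Y)$ by at most $L|x-x'|$. The laws agree on cell boundaries, so Assumption 1 holds. Let $\mu$ spread mass $\mu_i$ uniformly over the part of cell $i$ where $\psi=1$. The position of an observation within its cell then carries no information.

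**Scenario 2.** We use the following result (Valiant & Valiant, 2011; Jiao et al., 2018). There is $c>0$ such that, for large $K$, any estimator of $\|a-a'\|_1$ based on at most $cK/\log K$ draws from each of two unknown distributions on $K$ points has worst-case expected absolute error at least $c$.

Choose $K=\gamma^{-d}\asymp n\ell$ with $2n\le cK/\log K$. Under $Q$, let $Y$ be uniform on $\{y(0),y(1)\}$. Let $Z^0=1/2$. Let $Z^i$ equal $1/2+\zeta$ with probability $w_i$ and $1/2$ otherwise, where

$$\mu_i=(a_i+a_i')/2,\qquad\mu_iw_i=a_i/2.$$

Each observation from $P$ or $Q$ can be simulated by tossing a fair coin and drawing once from $a$ or $a'$.

Fix $h$, and let $z_0,s,s',z_1$ be the values of $h\circ y$ at $0$, $1/2$, $1/2+\zeta$ and $1$. A coupling of the two laws in a cell with weight $w$ has one free parameter, the mass sent from $s'$ to $z_1$. It ranges over $[(w-\frac12)_+,\min(w,\frac12)]$, and the cost is affine in it. The optimal cost is therefore an affine function of $w$ plus $\frac12|\Lambda_h|\,|w-\frac12|$, where

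$$\Lambda_h=|s'-z_0|^p-|s-z_0|^p+|s-z_1|^p-|s'-z_1|^p.$$

When (2) holds, $z_0<s<s'<z_1$ and $\Lambda_h\ge p(c_Y/2)^{p-1}c_Y\zeta\gtrsim\gamma$. Since $\sum_i\mu_iw_i=1/2$, we obtain

$$\theta=\text{a known constant}+\tfrac18\Big(\int|\Lambda_h|\,d\nu\Big)\|a-a'\|_1.$$

The worst-case error is thus at least of order $\gamma\asymp(n\ell)^{-1/d}$.

**Scenario 3.** Take $\gamma\asymp(\ell/n)^{1/(d+2)}$, $\mu_i=\gamma^d$, and an even integer $K\asymp1/\gamma$ with $1/K\le\zeta$. For $|w|\le1$, define

$$\pi_w(\{j/K\})=\frac{1+w\xi_j/K}K,\qquad j=1,\dots,K,$$

where $\xi_j=-1$ for $j\le K/2$ and $\xi_j=1$ otherwise.

The probabilities of any set under $\pi_w$ and $\pi_0$ differ by at most $1/(2K)$, which is half an atom of $\pi_0$. For any real function $f$, the monotone coupling of their images under $f$ therefore moves mass only between adjacent values of $f$.

Taking $f$ to be the identity gives an admissible pair $Z^0\sim\pi_0$, $Z^i\sim\pi_{w_i}$. Let $Q(\cdot\mid x)$ be the law of $y(Z^0)$.

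Now take $f=h\circ y$, with distinct values $z_1<z_2<\cdots$ on the lattice. The cost in a cell is

$$\sum_j(z_{j+1}-z_j)^p\,\big|(\pi_w-\pi_0)\{f\le z_j\}\big|,$$

which is exactly proportional to $|w|$. When (2) holds, it is at least $|w|(c_Y/K)^p/4$. Hence $\theta$ is a known multiple of $\gamma^d\sum_i|w_i|$, and the multiplier is at least of order $\gamma^p$.

Reveal the lattice point behind each observation from $P$. Its sign $\xi_j$ has mean $w_i/K$, and the signs and cell labels are sufficient. With probability tending to one, no cell receives more than $k=\lceil2n\gamma^d\rceil$ observations. We may therefore supply exactly $k$ signs in each cell. Note that $k/K^2\lesssim\ell$.

For each even $m$, there are two probability measures on $[-1,1]$ whose moments agree through order $m$ and whose first absolute moments differ by at least $c/m$ (Cai & Low, 2011). Draw the $w_i$ independently from one or the other.

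Relative to fair signs, the likelihood in one cell is $\prod_{j\le k}(1+w\xi^{(j)}/K)$. Distinct products of signs are orthonormal, so the squared $L^2$ distance between the two mixture likelihoods is at most

$$4\sum_{j>m}\binom kjK^{-2j}\le4\sum_{j>m}\frac{(k/K^2)^j}{j!}\le n^{-4},$$

provided $m\asymp\ell$ has a large enough constant. Summing total variation distances over the cells shows that the two full mixtures are at distance $o(1)$.

Under either prior, $\gamma^d\sum_i|w_i|$ has variance at most $\gamma^d=o(\ell^{-2})$, while its two means differ by at least $c'/\ell$. An estimator with worst-case expected error $o(\gamma^p/\ell)$ would distinguish the mixtures with probability tending to one, which is impossible. This proves the third lower bound. □
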